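# Spectral Multiplicity as an Obstruction to Blockwise Krylov-Projected Regularization in Parallel-Beam Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `RIGKT` method of Verma, Bajpai and Giri replaces each equation of a linear system by a Golub–Kahan approximation, computed once from that equation's own data. We ask whether the solution of the original system survives this step when the Krylov dimension is unlimited. We give a necessary and sufficient condition and show that it fails in continuous parallel-beam tomography on the disk. Take the quadratic penalty, any finite set of views, and any partition of the views into at least two blocks. For every minimum-norm solution outside a nowhere dense, Gaussian-null set, the error stays bounded away from zero as the noise vanishes, whatever the Krylov dimension, noise realization and stopping rule. The cause is spectral: we prove that the normal operator of $b$ views has absolutely continuous spectrum $[0,2]$ of multiplicity exactly $2b$. For the quadratic penalty and $q$ equispaced views, one per block, the worst-case relative error is $1-1/q+O(q^{-3/2})$. With one view per block and exact data, adding a total variation term leaves a worst-case relative error of at least $1-2/\sqrt{q+1}$ in the limit of the method.

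## 1. Introduction

Let $T_i:\mathcal U\to\mathcal V_i$ be bounded linear operators between real separable Hilbert spaces, and consider the system
$$T_iu=v_i,\qquad i=1,\dots,q. \tag{1.1}$$
We call each equation a *block* and write $Tu=(T_iu)_i$. Given a strongly convex penalty $f$, the target is the $f$-minimizing solution $u^\dagger$. The available data satisfy $\|v_i^\delta-v_i\|\le\delta_i$ with $\delta_i>0$, and $\delta^2=\sum_i\delta_i^2$.

Iterated Tikhonov regularization with a convex penalty [8] requires a large linear solve at every step. Verma, Bajpai and Giri [12] reduce this cost in their randomized iterated Golub–Kahan–Tikhonov method, `RIGKT`. They apply $l$ Golub–Kahan steps to each pair $(T_i,v_i^\delta)$, run a randomized iteration on the resulting low-rank system, and stop by a discrepancy rule adapted from [7]. They prove convergence to the $f$-minimizing solution of the *projected* system [12, Theorem 4.2]. Their analysis treats the Krylov bases as fixed and assumes that the projected system is solvable for exact data. This leaves a basic question open.

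> If $l$ may be arbitrarily large, does the method recover the solution of the original system (1.1)?

For one equation and $f=\frac12\|\cdot\|^2$, the Krylov space loses nothing, because its closure contains the minimum-norm solution. This is the self-adjoint case of the Krylov solvability studied by Caruso, Michelangeli and Novati [3, Corollary 3.11]; see [2] for perturbations. Error bounds for the iterated Golub–Kahan–Tikhonov method in this setting are given in [1]. These works concern a single operator, whereas (1.1) leads to a sum of Krylov spaces of different operators.

It is classical that a Krylov space with one starting vector contains at most one direction from each eigenspace [10]. For a single equation, that is the direction the solution needs. In a system, the needed direction also depends on the other blocks. We show that this mismatch persists in tomography however the views are grouped.

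### 1.1. Contributions

- **A criterion.** For every strongly convex penalty, we identify the limit of `RIGKT` for exact data and characterize when it converges to $u^\dagger$ for all noisy data (Theorem 4.1). Here the Krylov dimension is sufficiently large and the Tikhonov parameters stay in a compact subset of $(0,\infty)$.
- **A dichotomy.** For the quadratic penalty and independent blocks, recovery either holds generically or fails generically. Spectral multiplicity decides which (Theorem 4.2).
- **The spectrum of finitely many views.** For any $b$ views of the unit disk, we determine the absolutely continuous part of the normal operator (Theorem 5.1).
- **Generic failure for every partition.** For the quadratic penalty and at least two blocks of views, the recoverable solutions lie in the zero set of a nonzero polynomial (Theorem 5.2).
- **The size of the error.** For the quadratic penalty and equispaced single-view blocks, the worst-case relative error is $1-1/q+O(q^{-3/2})$, and one unfiltered backprojection already guarantees $1-1/q$ (Theorem 5.3). Theorem 5.4 gives an exact-data lower bound for total variation with single-view blocks.

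We are not aware of earlier results on this question, or of an earlier proof of Theorem 5.1. All statements assume exact arithmetic. The tomographic theorems concern the undiscretized transform, and Remark 5.2 relates them to discretizations.

### 1.2. Organization

Section 2 collects the tools and Section 3 recalls the method. Section 4 treats general systems, Section 5 treats tomography, and Section 6 lists open problems.

## 2. Preliminaries

### 2.1. Tools from convex analysis

Throughout, $f$ is proper, lower semicontinuous and $\nu$-strongly convex, meaning that $f-\nu\|\cdot\|^2$ is convex. We assume that (1.1) has a solution in $\operatorname{dom}f$. The conjugate $f^*$ is then finite and continuously differentiable [13]. The Bregman distance from $\nabla f^*(\zeta)$ to $\hat u$ is
$$D_\zeta(\hat u):=f(\hat u)+f^*(\zeta)-\langle\zeta,\hat u\rangle .$$
With $u=\nabla f^*(\zeta)$, it satisfies $D_\zeta(\hat u)\ge\nu\|u-\hat u\|^2$ and
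$$0\le D_\eta(\hat u)-D_\zeta(\hat u)-\langle\eta-\zeta,u-\hat u\rangle\le\tfrac1{4\nu}\|\eta-\zeta\|^2 . \tag{2.1}$$

### 2.2. Tools from functional analysis

Put $A_i=T_i^*T_i$, $H_i=T_iT_i^*$ and $M_i=\overline{\operatorname{Ran}T_i^*}$. Let $P_i$ be the orthogonal projector onto $M_i$. The closure $M$ of $\sum_iM_i$ is the space of minimum-norm solutions. Define
$$\mathcal K_i(v_i)=\{T_i^*p(H_i)v_i:\ p\text{ a real polynomial}\},\qquad \mathcal K(v)=\sum_i\mathcal K_i(v_i).$$
Since $A_i(A_i+\varepsilon)^{-1}\to P_i$ strongly as $\varepsilon\downarrow0$,
$$\overline{\mathcal K_i(T_iu)}=\overline{\{p(A_i)P_iu\}}\ni P_iu . \tag{2.2}$$
We also use the sum map $\Sigma:M_1\times\dots\times M_q\to M$, $\Sigma\xi=\sum_i\xi_i$.

Let $H,H'$ be bounded self-adjoint operators on a complex Hilbert space. We need three facts from scattering theory [11, Section XI.3].

1. *Pearson's theorem* [11, Theorem XI.7]. If $J$ is bounded and $HJ-JH'$ is of trace class, then $e^{\mathrm itH}Je^{-\mathrm itH'}y$ converges as $t\to+\infty$ for every $y$ in the absolutely continuous subspace of $H'$.
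2. For such $y$, $e^{-\mathrm itH'}y\to0$ weakly. Adding a compact operator to $J$ therefore does not change the limit.
3. Suppose these limits exist with $J=I$ for both $(H,H')$ and $(H',H)$. Then the first defines a unitary map $W$ between the absolutely continuous subspaces, with $HW=WH'$.

## 3. The projected method

Let $F_{l,i}$ be the orthogonal projector onto $\{T_i^*p(H_i)v_i^\delta:\deg p<l\}$. The Golub–Kahan approximation of $T_i$ used in [12] is
$$C_i=T_iF_{l,i}.$$
This formula remains meaningful if the bidiagonalization breaks down.

`RIGKT` starts from $\zeta=0$ and always sets $u=\nabla f^*(\zeta)$. For the current Tikhonov parameter $\gamma$, put
$$h_i=(\gamma+C_iC_i^*)^{-1/2}(C_iu-v_i^\delta),$$
and call $i$ *active* if $\gamma\|h_i\|^2>\tau^2\delta_i^2$. An *update* with a nonempty set $\Delta$ of active indices replaces $\zeta$ by $\zeta-tg$, where
$$g=\sum_{i\in\Delta}C_i^*(\gamma+C_iC_i^*)^{-1/2}h_i,\qquad \Phi=\sum_{i\in\Delta}\|h_i\|^2,\qquad t=\min\Big\{\frac{\mu_0\Phi}{\|g\|^2},\mu_1\Big\}.$$

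Each cycle begins with a bounded number of inner steps. An inner step draws a random index $i$ and updates with $\{i\}$ if $i$ is active. The cycle ends with a *check*: the method stops if no index is active, and otherwise updates with all active indices. This is [12, Algorithm 1], written without coordinates.

As in [12], we assume $\tau>1$, $\mu_0,\mu_1>0$ and $1-1/\tau-\mu_0/(4\nu)>0$. We fix $\kappa>1$ such that
$$c_0:=1-\kappa/\tau-\mu_0/(4\nu)>0 .$$

Whatever the parameters, every dual iterate lies in $\mathcal K(v^\delta)$. For $f=\frac12\|\cdot\|^2$, so does every primal iterate. For $u\in M$ we therefore define
$$\operatorname{err}(u)=\lim_{r\downarrow0}\ \inf\{\|u-\xi\|:\ \xi\in\mathcal K(v'),\ \|v'-Tu\|\le r\}\ \le\ \operatorname{dist}(u,\mathcal K(Tu)). \tag{3.1}$$
For the quadratic penalty, the outputs $u^\delta$ satisfy
$$\liminf_{\delta\to0}\|u^\delta-u^\dagger\|\ge\operatorname{err}(u^\dagger)$$
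for every choice of noise, Krylov dimensions, random indices and stopping rule. The same bound applies to any linear combination of LSQR, Landweber or Tikhonov solutions of the individual blocks.

## 4. Convergence analysis

### 4.1. The limit of the method

Let $u^\sharp$ minimize $f$ over $u^\dagger+\mathcal K(v)^\perp$, and put
$$\operatorname{gap}=f(u^\dagger)-f(u^\sharp)\ge0 .$$
The gap vanishes exactly when $u^\sharp=u^\dagger$. For the quadratic penalty, $u^\sharp$ is the orthogonal projection of $u^\dagger$ onto $\overline{\mathcal K(v)}$.

**Lemma 4.1.** *For $\zeta\in\mathcal K(v)$ we have $D_\zeta(u^\dagger)=\operatorname{gap}+D_\zeta(u^\sharp)$. Moreover, $\inf_{\zeta\in\mathcal K(v)}D_\zeta(u^\sharp)=0$.*

*Proof.* The identity follows from $\langle\zeta,u^\dagger-u^\sharp\rangle=0$. Since $f^*$ is continuous, Fenchel duality gives
$$\sup_{\zeta\in\mathcal K(v)}\{\langle\zeta,u^\sharp\rangle-f^*(\zeta)\}=\min_{u^\sharp+\mathcal K(v)^\perp}f=f(u^\sharp).\qquad\square$$

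The spaces $\overline{\mathcal K(v^\delta)}$ need not converge as $\delta\to0$, so we estimate the noisy iteration directly.

**Theorem 4.1.** *Let all Tikhonov parameters lie in a fixed interval $[\gamma_*,\gamma^*]\subset(0,\infty)$. Assume that either (a) $v^\delta=v$, or (b) $\operatorname{gap}=0$.*

*Then there is $l_0$, depending on the data, the noise levels and $u^\dagger$, such that `RIGKT` terminates for $l\ge l_0$. If $\delta\to0$ and $l\to\infty$ with $l\ge l_0$, the outputs converge to $u^\sharp$ on every sample path.*

*Consequently, for sufficiently large Krylov dimensions, the method converges to $u^\dagger$ for all admissible data if and only if $\operatorname{gap}=0$.*

*Proof.* Below, $c$ denotes constants independent of $\delta$, $l$ and the sample path.

*Step 1: choice of $l_0$.* Let $F_i$ and $Q_i$ project orthogonally onto the closures of $\mathcal K_i(v_i^\delta)$ and $\{p(H_i)v_i^\delta\}$. The operator $T_i$ maps the first space into the second, and $T_i^*$ maps the second into the first. Hence $T_iF_i=Q_iT_i$.

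In both cases (a) and (b) we have $F_iu^\sharp=F_iu^\dagger$. Thus $C_iu^\sharp-v_i^\delta\to Q_i(v_i-v_i^\delta)$ as $l\to\infty$. We choose $l_0$ so that
$$\|C_iu^\sharp-v_i^\delta\|\le\kappa\delta_i\qquad\text{for all }i\text{ and all }l\ge l_0. \tag{4.1}$$

*Step 2: monotonicity and termination.* This step follows [12, Lemmas 4.1 and 4.2]. By (4.1) and the definition of an active index,
$$\langle g,u-u^\sharp\rangle\ge\sum_{i\in\Delta}\big(\|h_i\|^2-\kappa\delta_i\gamma^{-1/2}\|h_i\|\big)\ge(1-\kappa/\tau)\Phi .$$
By (2.1), each update lowers $D_\zeta(u^\sharp)$ by at least $c_0t\Phi$. The sum of $t\Phi$ over all updates is therefore at most $c$. Also $\|g\|^2\le q\Phi$, so $t\ge\min\{\mu_0/q,\mu_1\}$.

Let $\Phi_k$ be the value of $\Phi$ at the $k$-th check, with $\Phi_k=0$ if the method stops there. Then $\sum_k\Phi_k\le c$. At every other check $\Phi_k\ge\tau^2\min_i\delta_i^2/\gamma^*$, so the method terminates.

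*Step 3: convergence.* We can write $\zeta=\sum_iC_i^*y_i$, where each update changes $y=(y_i)$ by at most $t\sqrt{\Phi/\gamma_*}$ in norm. At most $ck$ updates precede the $k$-th check. By Cauchy–Schwarz, $\|y\|\le c\sqrt k$ at that check. Treating active and inactive indices separately and using (4.1), we also obtain
$$\Big(\sum_i\|C_i(u-u^\sharp)\|^2\Big)^{1/2}\le c\big(\sqrt{\Phi_k}+\delta\big).$$

Fix $\varepsilon>0$. By Lemma 4.1 and the continuity of $f^*$, there are polynomials $p_i$ such that $\eta=\sum_iT_i^*p_i(H_i)v_i^\delta$ satisfies $D_\eta(u^\sharp)\le\varepsilon$ for small $\delta$. Once $l>\max_i\deg p_i$, we have $\eta=\sum_iC_i^*y_i'$ with $y_i'=p_i(H_i)v_i^\delta$ bounded. The first inequality in (2.1) now gives, at the $k$-th check,
$$D_\zeta(u^\sharp)\le\varepsilon+\sum_i\langle y_i-y_i',C_i(u-u^\sharp)\rangle\le\varepsilon+c_\varepsilon\sqrt k\,\big(\sqrt{\Phi_k}+\delta\big).$$

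For every integer $L\ge2$, some check $k\le L$ has $k\Phi_k\le c/\log L$. Indeed, either the method stops by then, or this follows from $\sum_k\Phi_k\le c$. By monotonicity, the output satisfies
$$D_\zeta(u^\sharp)\le\varepsilon+c_\varepsilon\big((\log L)^{-1/2}+\delta\sqrt L\big).$$
Let $\delta\to0$, then $L\to\infty$, then $\varepsilon\to0$. The last assertion of the theorem follows because $v^\delta=v$ is admissible at every noise level. $\square$

### 4.2. Systems with independent blocks

Call the blocks *independent* if $\Sigma$ is an isomorphism onto $M$, and write $\Sigma^{-1}u=(\Pi_iu)_i$.

The spectral multiplicity theorem splits $M_i=M_i^{\mathrm s}\oplus M_i^{\mathrm m}$ into spectral subspaces of $A_i$. The first is a space $L^2(\mu_1;\mathbb R)$, on which the spectrum is simple. The second is an orthogonal sum of spaces $L^2(\mu_n;\mathbb R^n)$ with $2\le n\le\infty$. On each of these spaces, $A_i$ is multiplication by the variable.

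**Theorem 4.2.** *Let the blocks be independent and $f=\frac12\|\cdot\|^2$.*

*(i) If $M_i^{\mathrm m}\perp M_j$ for all $i\ne j$, the gap vanishes for all $u^\dagger$ in a dense $G_\delta$ subset of $M$.*

*(ii) Otherwise, $\operatorname{err}(u)>0$ outside the zero set of a nonzero continuous quadratic form on $M$.*

*Proof.* (i) The cyclic vectors in $L^2(\mu_1;\mathbb R)$ are the functions that are nonzero almost everywhere, and they form a dense $G_\delta$ set. Hence, for a dense $G_\delta$ set of $u\in M$, the projection of $u$ onto every $M_i^{\mathrm s}$ is cyclic.

For such $u$, (2.2) shows that $\overline{\mathcal K_i(T_iu)}$ contains $P_iu$. It is invariant under the spectral projectors of $A_i$, so it also contains $M_i^{\mathrm s}$. By hypothesis,
$$\Pi_iu-P_iu=-P_i\sum_{j\ne i}\Pi_ju\in M_i^{\mathrm s}.$$
Therefore $u=\sum_i\Pi_iu\in\overline{\mathcal K(Tu)}$.

(ii) Suppose, say, that $w\in M_2$ is not orthogonal to $M_1^{\mathrm m}$. A quarter turn in a suitable coordinate plane of some $\mathbb R^n$, extended by zero, gives a skew-adjoint operator $J=JP_1$ that commutes with $A_1$ and has $Jw\ne0$.

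Each $p(A_1)J$ is skew-adjoint, so $JT_1^*v_1'\perp\mathcal K_1(v_1')$ for all $v_1'$. Passing to the limit in (3.1), we see that $\operatorname{err}(u)=0$ implies $\langle JA_1u,\Pi_1u\rangle=0$. At $u=A_1Jw+w-P_1w$, this quadratic form equals $\|A_1Jw\|^2$, which is positive because $A_1$ is injective on $M_1$. $\square$

## 5. Parallel-beam tomography

Let $\Omega$ be the open unit disk and $\mathcal U=L^2(\Omega)$. Fix distinct angles $\theta_1,\dots,\theta_N\in[0,\pi)$ and put $\omega_j=(\cos\theta_j,\sin\theta_j)$. The $j$-th *view* is
$$R_j:L^2(\Omega)\to L^2(-1,1),\qquad R_ju(s)=\int_{x\cdot\omega_j=s}u .$$
Its adjoint is $R_j^*y(x)=y(x\cdot\omega_j)$, and $R_jR_j^*$ is multiplication by the chord length
$$m(s)=2\sqrt{1-s^2}.$$
Partition $\{1,\dots,N\}$ into nonempty sets $I_1,\dots,I_q$ and put $T_i=(R_j)_{j\in I_i}$. For $q\ge2$ these blocks are not independent, since every $M_i$ contains the constants.

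### 5.1. Ridge functions

The material in this subsection is classical; see Logan and Shepp [9] and Hamaker and Solmon [6].

Let $j\ne k$ and $\alpha=|\theta_j-\theta_k|$, and write $\tilde y(\varphi)=y(\cos\varphi)\sin\varphi$. Along the chord $x\cdot\omega_k=\cos\varphi$, the variable $x\cdot\omega_j$ runs from $\cos(\varphi+\alpha)$ to $\cos(\varphi-\alpha)$ at speed $\sin\alpha$. Hence
$$(R_kR_j^*y)(\cos\varphi)=\frac1{\sin\alpha}\int_{\varphi-\alpha}^{\varphi+\alpha}\tilde y(\sigma)\,d\sigma,\qquad0<\varphi<\pi. \tag{5.1}$$
Equivalently, the kernel of $R_kR_j^*$ is $1/\sin\alpha$ inside the ellipse $s^2-2ss'\cos\alpha+s'^2=\sin^2\alpha$ and zero outside.

Let $Y=L^2((-1,1),m\,ds)$ and define
$$E:Y^N\to L^2(\Omega),\qquad Ey=\sum_jy_j(x\cdot\omega_j),$$
so that $(E^*u)_j=R_ju/m$. The Chebyshev polynomials $U_n(\cos\varphi)=\sin((n+1)\varphi)/\sin\varphi$ give an orthonormal basis $U_n/\sqrt\pi$ of $Y$. By (5.1), $E^*E$ acts on the $n$-th coefficients by the matrix
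$$G_n=\Big[\frac{U_n(\cos(\theta_j-\theta_k))}{n+1}\Big]_{j,k}=\frac1{n+1}\sum_{r=-n,-n+2,\dots,n}e_re_r^*,\qquad e_r=(e^{\mathrm ir\theta_j})_j. \tag{5.2}$$

We have $G_n\to I$. By Vandermonde's determinant, $G_n$ is invertible for $n\ge N-1$. Thus $E$ has closed range $M$, and $\ker E$ is a finite-dimensional space of tuples of polynomials. The same holds within each block. It follows that $\Sigma$ maps onto $M$ and has a finite-dimensional kernel.

### 5.2. The spectrum of a block of views

In this subsection and the next, we complexify spaces and operators when needed. For a block of $b$ views, write $H=T_iT_i^*=H_0+B$ on $L^2((-1,1);\mathbb C^b)$. Here $H_0$ is multiplication by $m$, and $B$ collects the off-diagonal operators (5.1).

The operator $B$ is Hilbert–Schmidt, but such a perturbation can destroy absolutely continuous spectrum. We remove the jumps of its kernel by solving a commutator equation, a device that goes back to Friedrichs [5].

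**Theorem 5.1.** *For any $b\ge1$ distinct views, the strong limit $W=\lim_{t\to+\infty}e^{\mathrm itH}e^{-\mathrm itH_0}$ exists. It is an isometry onto the absolutely continuous subspace of $H$, and $HW=WH_0$. In particular, $H_i$ and $A_i$ have absolutely continuous spectrum $[0,2]$ of uniform multiplicity $2b$.*

*Proof.* The equation $m(s)=m(s')$ means $s=\pm s'$. These two lines meet the ellipse of angle $\alpha$ only where $m(s)$ equals $2\sin(\alpha/2)$ or $2\cos(\alpha/2)$. Let $\Theta$ be the finite set of these values, taken over all pairs of views in the block.

Fix a real $\chi\in C_c^\infty((0,2)\setminus\Theta)$. For small $\varepsilon>0$, the compact set
$$\{(s,s')\in[-1,1]^2:\ m(s')\in\operatorname{supp}\chi,\ |m(s)-m(s')|\le\varepsilon\}$$
misses all the ellipses and the boundary of the square. Choose $\rho\in C_c^\infty(-\varepsilon,\varepsilon)$ equal to $1$ near $0$, and define operators $B_1$ and $X$ by the matrix kernels
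$$B_1(s,s')=B(s,s')\,\chi(m(s'))\,\rho(m(s)-m(s')),$$
$$X(s,s')=B(s,s')\,\chi(m(s'))\,\frac{1-\rho(m(s)-m(s'))}{m(s')-m(s)} .$$

The kernel of $B$ is locally constant near the support of $B_1$. So $B_1$ has a smooth, compactly supported kernel and is of trace class. The kernel of $X$ is bounded, so $X$ is Hilbert–Schmidt. By construction, $H_0X-XH_0=B_1-B\chi(H_0)$. With $J=\chi(H_0)+X$, we obtain
$$HJ-JH_0=B_1+BX .$$
This is of trace class, since $BX$ is a product of Hilbert–Schmidt operators.

By facts 1 and 2 of Section 2.2, $e^{\mathrm itH}e^{-\mathrm itH_0}$ converges on $\operatorname{Ran}\chi(H_0)$. As $\chi$ varies, these ranges have dense union, because $H_0$ is purely absolutely continuous and $\Theta$ is finite. Hence $W$ exists.

Conversely, $H_0J^*-J^*H$ is of trace class. The operator $J^*-\chi(H)$ is compact, because $X$ and $H-H_0$ are. Hence $e^{\mathrm itH_0}e^{-\mathrm itH}\chi(H)y$ converges for every $y$ in the absolutely continuous subspace of $H$. The vectors $\chi(H)y$ are dense in that subspace, since the essential spectrum of $H$ is $[0,2]$ by Weyl's theorem. Fact 3 now applies.

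Finally, $m$ is two-to-one away from $s=0$, so $H_0$ has multiplicity $2b$. The operators $H_i$ and $A_i$ are unitarily equivalent off their kernels. $\square$

### 5.3. Generic failure for every partition

Assume $q\ge2$. Let $W$ be the operator of Theorem 5.1 for the first block. Fix $j\in I_1$ and $\Lambda=[\frac14,\frac12]$, and define maps into $L^2(\Lambda;\mathbb C^2)$ by
$$(\Gamma_0y)(s)=\big((W^*y)_j(s),\,(W^*y)_j(-s)\big),\qquad\Gamma=\Gamma_0T_1 .$$
Then $\Gamma_0\Gamma_0^*=I$ and $\Gamma_0H_1=m\Gamma_0$. In particular, $\Gamma\Gamma^*=m$ is invertible on $\Lambda$, so $\Gamma=\Gamma P_1$ is onto.

For $a,z\in L^2(\Lambda;\mathbb C^2)$, put $a\wedge z=a_1z_2-a_2z_1\in L^1(\Lambda)$. Since $\Gamma T_1^*p(H_1)v_1'=m\,p(m)\,\Gamma_0v_1'$, arbitrary data $v_1'$ satisfy
$$\Gamma_0v_1'\wedge\Gamma\xi=0\qquad\text{for all }\xi\in\mathcal K_1(v_1'). \tag{5.3}$$
This is the constraint that a generic solution violates. We first show that the other blocks interact with the part of the spectrum seen by $\Gamma$.

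**Lemma 5.1.** *The space $\Gamma M_2$ is infinite-dimensional.*

*Proof.* Fix $k\in I_2$. It suffices to show that $R_k\Gamma^*=R_kT_1^*\Gamma_0^*$ has infinite rank. By (5.1), the operator
$$Ly=\frac d{d\varphi}(R_kT_1^*y)(\cos\varphi)$$
is bounded into $L^2(0,\pi)$. We show that $L\Gamma_0^*$ is not compact.

Let $y_t=e^{-\mathrm itm}1_\Lambda$, and let $\mathbf y_t$ be the vector with $y_t$ in position $j$ and zeros elsewhere. As $t\to+\infty$, $(y_t,0)\to0$ weakly in $L^2(\Lambda;\mathbb C^2)$, and
$$\Gamma_0^*(y_t,0)=W\mathbf y_t=e^{-\mathrm itH}W\mathbf y_0=\mathbf y_t+o(1).$$

With $\alpha=|\theta_j-\theta_k|$, we have $L\mathbf y_t=(\tilde y_t(\cdot+\alpha)-\tilde y_t(\cdot-\alpha))/\sin\alpha$. The right side is even and $2\pi$-periodic. The function $h=|\tilde y_t|=1_\Lambda(\cos\varphi)|\sin\varphi|$ does not depend on $t$, and
$$\sqrt2\,\sin\alpha\,\|L\mathbf y_t\|\ge\|h(\cdot+2\alpha)-h\|_{L^2(0,2\pi)} .$$
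The right side is positive, because $0<2\alpha<2\pi$ and the first Fourier coefficient of $h$ is nonzero. So $L\Gamma_0^*(y_t,0)$ does not tend to zero. $\square$

The next lemma deals with the finite-dimensional dependence between the blocks.

**Lemma 5.2.** *For each finite-dimensional subspace $\mathcal Z\subset L^2(\Lambda;\mathbb C^2)$, there is $a\in L^2(\Lambda;\mathbb C^2)$ such that $z\mapsto a\wedge z$ is injective on $\mathcal Z$.*

*Proof.* Suppose that $a=(1,e^{\mathrm ins})$ fails for every $n$. Then there are unit vectors $z^n\in\mathcal Z$ with $z_2^n=e^{\mathrm ins}z_1^n$. A subsequence converges in norm to a unit vector $z$ with $\|z_1\|=\|z_2\|$. The Riemann–Lebesgue lemma gives $z_2=0$, a contradiction. $\square$

**Theorem 5.2.** *Let finitely many distinct views of the disk be partitioned into $q\ge2$ blocks. There is a nonzero continuous homogeneous polynomial $\Psi:M\to\mathbb C$ such that*
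$$\Psi(u)\ne0\quad\Longrightarrow\quad\operatorname{err}(u)>0 .$$
*Its zero set is closed, nowhere dense, and null for every Gaussian measure on $M$ with full support.*

*For $u^\dagger$ outside this set, `RIGKT` with the quadratic penalty does not converge to $u^\dagger$ as $\delta\to0$, for any choice of noise, Krylov dimensions, random indices or stopping rule.*

*Proof.* Let $\Pi:M\to M_1$ be the first component of a bounded right inverse of $\Sigma$. Let $Z$ be the finite-dimensional space of first components of elements of $\ker\Sigma$. Then
$$\xi_1-\Pi\Sigma\xi\in Z\qquad\text{for all }\xi\in M_1\times\dots\times M_q. \tag{5.4}$$
Let $z^1,\dots,z^d$ be a basis of the complex span of $\Gamma Z$. For $u\in M$, consider the $d+1$ functions
$$\Gamma u\wedge\Gamma\Pi u,\quad\Gamma u\wedge z^1,\ \dots,\ \Gamma u\wedge z^d\ \in L^1(\Lambda). \tag{5.5}$$

*Step 1: if $\operatorname{err}(u)=0$, these functions are linearly dependent.* There are $v^n\to Tu$ and $\xi_i^n\in\mathcal K_i(v_i^n)$ with $u^n=\Sigma\xi^n\to u$. By (5.3) and (5.4), the function $\Gamma_0v_1^n\wedge\Gamma\Pi u^n$ lies in the span of the functions $\Gamma_0v_1^n\wedge z^r$. These $d+1$ functions converge in $L^1$ to (5.5), and linear dependence is preserved under limits.

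*Step 2: they are independent for some $u$ in the complexification of $M$.* By Lemma 5.1, choose $w\in M_2$ with $\Gamma w\notin\operatorname{span}\{z^r\}$. Apply Lemma 5.2 to $\operatorname{span}\{\Gamma w,z^1,\dots,z^d\}$ to obtain $a$. Choose $u_0$ with $\Gamma u_0=a$ and put $u_1=u_0+w-P_1w$.

Then $\Gamma u_1=a$. Applying (5.4) to $\xi=(-P_1w,w,0,\dots,0)$ gives
$$a\wedge\Gamma\Pi u_1\equiv a\wedge\Gamma\Pi u_0-a\wedge\Gamma w\quad\text{modulo }\operatorname{span}\{a\wedge z^r\}.$$
The functions $a\wedge\Gamma w,a\wedge z^1,\dots,a\wedge z^d$ are independent. Hence (5.5) is independent for at least one of $u_0$ and $u_1$.

*Step 3: the polynomial.* Choose $d+1$ bounded functionals on $L^1(\Lambda)$ that are biorthogonal to the independent family from Step 2. Let $\Psi(u)$ be the determinant of the matrix obtained by applying them to (5.5). It is a continuous homogeneous polynomial of degree $d+2$. It is nonzero on the complexification of $M$, and hence on $M$. By Step 1, it vanishes wherever $\operatorname{err}$ does.

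If $\Psi(u')\ne0$, every line parallel to $u'$ contains at most $d+2$ zeros of $\Psi$. So the zero set has empty interior. For a Gaussian measure with full support, we can take $u'$ in the Cameron–Martin space, which is dense. The conditional measures on these lines are then nondegenerate Gaussians [4], so the zero set is null. $\square$

### 5.4. The worst-case error

From now on each block is a single view, so $q=N\ge2$. We construct explicit hard solutions.

For odd $k\ge q+1$, define $\psi=\psi_{\mathrm e}+\psi_{\mathrm o}$ on $(-1,1)$ by
$$\psi_{\mathrm e}(\cos\varphi)=\sin k\varphi,\qquad\psi_{\mathrm o}(\cos\varphi)=\cos k\varphi,\qquad0<\varphi<\pi .$$
These are the even and odd parts of $\psi$, and $\psi_{\mathrm e}^2+\psi_{\mathrm o}^2=1$. Thus $\|\psi\|_Y^2=\pi$.

Write $\psi=\sum_nc_nU_n/\sqrt\pi$. Direct integration gives $c_k=-c_{k-2}=\sqrt\pi/2$, $c_n=0$ for the other odd $n$, and
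$$c_n=\frac2{\sqrt\pi}\Big(\frac1{(n+1+k)^2-1}-\frac1{(n+1-k)^2-1}\Big)\qquad\text{for even }n. \tag{5.6}$$
In particular, $|c_n|\le C(1+|n-k|)^{-2}$ with an absolute constant $C$.

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^q$. By (5.2), $\mathbf 1=e_0$ lies in $\operatorname{Ran}G_n$ for even $n$, and $G_{k-2}$ and $G_k$ are invertible. The pseudoinverses $G_n^+$ are uniformly bounded. Hence
$$a=E\Big(\sum_nc_n\,(G_n^+\mathbf 1)\,U_n/\sqrt\pi\Big)\in M\qquad\text{satisfies}\qquad R_ja=m\psi\ \text{ for all }j. \tag{5.7}$$

Put $\beta_n=\mathbf 1^{\top}G_n\mathbf 1$. We have $\langle a,E(\psi\mathbf 1)\rangle=q\pi$ and $\|E(\psi\mathbf 1)\|^2=\sum_nc_n^2\beta_n$. By Cauchy–Schwarz,
$$\|a\|^2\ge q^2\pi^2\Big/\sum_nc_n^2\beta_n . \tag{5.8}$$

**Lemma 5.3.** *Let $u=a+1$ and $w=a-1$. Then $w\perp\mathcal K(Tu)$, and*
$$\frac{\operatorname{err}(u)}{\|u\|}\ge\frac{\|a\|^2-\pi}{\|a\|^2+\pi}.$$

*Proof.* The data of $u$ are $v_j=m(1+\psi)$. Let $\mathcal Y$ be the space of all $y\in Y^q$ satisfying
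$$y_j(s)v_j(-s)=y_j(-s)v_j(s)\quad\text{almost everywhere, for all }j. \tag{5.9}$$
Since $m$ is even, $\mathcal K(v)\subset E\mathcal Y$. In terms of even and odd parts, (5.9) reads $y_{j,\mathrm o}(1+\psi_{\mathrm e})=y_{j,\mathrm e}\psi_{\mathrm o}$. This has two consequences.

First, the even part of $y_j(\psi-1)$, multiplied by $1+\psi_{\mathrm e}$, equals $y_{j,\mathrm e}(\psi_{\mathrm e}^2+\psi_{\mathrm o}^2-1)=0$. Since $1+\psi_{\mathrm e}\ne0$ almost everywhere, that even part vanishes. Thus
$$\langle w,Ey\rangle=\sum_j\langle\psi-1,y_j\rangle_Y=0\qquad\text{for }y\in\mathcal Y .$$

Second, $\psi_{\mathrm o}$ is a polynomial, whereas $\psi_{\mathrm e}=\sqrt{1-s^2}\,U_{k-1}$ is not rational. So $\mathcal Y$ contains no nonzero tuple of polynomials, and $\mathcal Y\cap\ker E=\{0\}$.

Now take $v^n\to v$ and $y_j^n=p_j^n(m)v_j^n$ with $\|u-Ey^n\|\to\operatorname{err}(u)$. Each $y^n$ satisfies (5.9) with $v^n$ in place of $v$. This relation is homogeneous in $y^n$. It passes to weak limits in $Y^q$, in the sense of distributions, because $v^n\to v$ strongly.

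The sequence $Ey^n$ is bounded, and $E$ has closed range and finite-dimensional kernel. If $y^n$ were unbounded, a subsequence of $y^n/\|y^n\|$ would therefore converge to a unit vector in $\mathcal Y\cap\ker E$, which is impossible. Hence a subsequence of $y^n$ converges weakly to some $y\in\mathcal Y$, and
$$\operatorname{err}(u)\ge\|u-Ey\|\ge|\langle u,w\rangle|/\|w\| .$$
Finally, $\langle u,w\rangle=\|a\|^2-\pi$ and $\|u\|\|w\|\le\frac12(\|u\|^2+\|w\|^2)=\|a\|^2+\pi$. $\square$

**Theorem 5.3.** *Let each of the $q\ge2$ blocks be one view, and take suprema over $u\in M\setminus\{0\}$.*

*(i) For arbitrary distinct angles,*
$$\sup\frac{\operatorname{err}(u)}{\|u\|}\ge\frac{q-1}{q+1}.$$

*(ii) For $\theta_j=\pi(j-1)/q$, there is an absolute constant $C$ such that*
$$1-\frac1q-\frac C{q^{3/2}}\le\sup\frac{\operatorname{err}(u)}{\|u\|}\le\sup\frac{\operatorname{dist}(u,\mathcal K(Tu))}{\|u\|}\le1-\frac1q .$$

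*Proof.* (i) Let $k\to\infty$. Each $c_n$ tends to zero while $\sum_nc_n^2=\pi$, and $\beta_n\to q$ as $n\to\infty$. So $\sum_nc_n^2\beta_n\to\pi q$. By (5.8),
$$\liminf_{k\to\infty}\|a\|^2\ge\pi q, \tag{5.10}$$
and Lemma 5.3 gives the claim.

(ii) *Upper bound.* For $r,r'$ of the same parity, $e_r$ and $e_{r'}$ are equal if $r\equiv r'\pmod{2q}$, and orthogonal otherwise. Each has squared norm $q$. By (5.2), the nonzero eigenvalues of $G_n$ have the form $qp/(n+1)$, where $p\ge1$ is the floor or the ceiling of $(n+1)/q$.

Since $p\le n+1\le(p+1)q-1\le p(2q-1)$, these eigenvalues lie in $[q/(2q-1),q]$. So does the spectrum of $EE^*=\sum_jP_j$ on $M$. Therefore
$$\Big\|u-\frac{2q-1}{q^2}\sum_jP_ju\Big\|\le\Big(1-\frac1q\Big)\|u\| . \tag{5.11}$$
By (2.2), $\sum_jP_ju\in\overline{\mathcal K(Tu)}$, which proves the upper bound.

*Lower bound.* We may assume that $q$ is large. Choose an odd $k$ within distance $1$ of $2q-2\sqrt q$. By (5.2),
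$$(n+1)\beta_n=\sum_{r=-n,-n+2,\dots,n}|\langle e_r,\mathbf 1\rangle|^2 .$$
The terms with $|r|<q$ sum to at most $q^2$, by Bessel's inequality. For $q\le|r|<2q$, summing a geometric series gives
$$|\langle e_r,\mathbf 1\rangle|\le\frac1{\sin(\pi|r|/(2q))}\le\frac q{2q-|r|}.$$

We split the indices $n$ into three ranges.

- If $|n-k|\le\sqrt q-1$, then $2q-3\sqrt q\le n\le2q-\sqrt q$. The two estimates above give $(n+1)\beta_n\le q^2+O(q^{3/2})$, so $\beta_n\le q/2+O(\sqrt q)$.
- For the remaining $n\ge q$, the eigenvalues of $G_n$ are at most $2$, so $\beta_n\le2q$. By (5.6), the $c_n^2$ in this range sum to $O(q^{-3/2})$.
- For $n<q$, we have $\beta_n\le q^2$, and the $c_n^2$ sum to $O(q^{-3})$.

Altogether, $\sum_nc_n^2\beta_n\le\pi q/2+O(\sqrt q)$. By (5.8), $\|a\|^2\ge2\pi q-O(\sqrt q)$. Lemma 5.3 yields
$$\frac{\operatorname{err}(u)}{\|u\|}\ge1-\frac{2\pi}{\|a\|^2+\pi}\ge1-\frac1q-O(q^{-3/2}).\qquad\square$$

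The vector $\sum_jP_ju=\sum_j(v_j/m)(x\cdot\omega_j)$ in (5.11) is the unfiltered backprojection of the chord averages. In the worst case, unlimited Golub–Kahan steps improve on it by only $O(q^{-3/2})$.

### 5.5. The total variation penalty

Let $\operatorname{TV}$ denote total variation in the open disk.

**Theorem 5.4.** *Let each of $q\ge4$ blocks be one view, with arbitrary distinct angles, and let $\varepsilon>0$. There are exact data with a solution of bounded variation such that, for $f=\frac12\|\cdot\|^2+\lambda\operatorname{TV}$ and every $\lambda\ge0$,*
$$\operatorname{gap}\ge\Big(1-\frac4{q+1}-\varepsilon\Big)f(u^\dagger),\qquad\|u^\sharp-u^\dagger\|\ge\Big(1-\frac2{\sqrt{q+1}}-\varepsilon\Big)\|u^\dagger\| .$$

*Proof.* Take $v=Tu$ with $u=a+1$ and $k$ large. We first check that $a$ has bounded variation. We have $|U_n|\le n+1$ and
$$\sin\varphi\,\frac{d}{d\varphi}U_n(\cos\varphi)=(n+1)\cos((n+1)\varphi)-\cos\varphi\,U_n(\cos\varphi).$$
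Hence $\operatorname{TV}(U_n(x\cdot\omega_j))=\int_{-1}^1|U_n'|\,m\,ds\le4\pi(n+1)$. For fixed $k$, (5.6) gives $c_n=O(n^{-3})$. So the series (5.7) converges in $BV$.

By Lemma 5.3, the constant function $2=u-w$ lies in $u+\mathcal K(v)^\perp=u^\dagger+\mathcal K(v)^\perp$. Thus
$$\tfrac12\|u^\sharp\|^2\le f(u^\sharp)\le f(2)=2\pi .$$
On the other hand, $u$ is the minimum-norm solution, so
$$2f(u^\dagger)\ge\|u^\dagger\|^2\ge\|u\|^2=\|a\|^2+\pi+2\sqrt\pi\,c_0 ,$$
where $c_0$ is the coefficient in (5.6). By (5.6) and (5.10), the right side has lower limit at least $\pi(q+1)$ as $k\to\infty$. Both inequalities follow. $\square$

By Lemma 4.1, every iterate computed from these data stays at Bregman distance at least $\operatorname{gap}$ from $u^\dagger$, for every $l$. The initial distance is $f(u^\dagger)$, so the method removes at most a fraction $4/(q+1)+\varepsilon$ of it.

**Remark 5.1.** Smaller blocks remove the obstruction. Split every view into the two blocks $s>0$ and $s<0$. On each half, $m$ is injective, so polynomials in $m$ are dense in the continuous functions. If every $v_j$ is nonzero almost everywhere, it follows that $\overline{\mathcal K(v)}=M$. The gap then vanishes for every penalty, and Theorem 4.1 gives convergence to $u^\dagger$. This includes the data used in Theorems 5.3 and 5.4.

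**Remark 5.2.** A fixed discretization may split multiple eigenvalues, so our lower bounds need not hold when $l$ approaches the number of rows of a block. They do persist under refinement at fixed $l$, in the following sense. Suppose that the discretized blocks and their adjoints converge strongly and the data converge to $Tu$. Suppose also that the $ql$ vectors $A_i^ru$, $1\le r\le l$, are linearly independent. Then the discrete Krylov vectors converge to these vectors, and the projectors onto their spans converge. For the quadratic penalty, the lower limit of the error is therefore at least $\operatorname{err}(u)$, which does not depend on $l$.

## 6. Conclusion

Projecting each equation onto its own data-generated Krylov space replaces $u^\dagger$ by $u^\sharp$, even when the Krylov dimension is unlimited. In continuous parallel-beam tomography with the quadratic penalty, the two differ generically for every partition of the views into at least two blocks. Putting more views in a block does not remove the obstruction, since the spectral multiplicity is twice the block size. Splitting the views into half-detectors removes it for almost everywhere nonzero data.

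Three problems remain open.

1. Our total variation bound covers single-view blocks and exact data. It does not cover the discretized experiment in [12], which uses two-view blocks, and it does not contradict the good reconstructions reported there. Which piecewise constant objects have zero gap?
2. Theorem 5.1 suggests block Golub–Kahan bidiagonalization with $2b$ starting vectors. Proving that this number suffices would also require control of the singular spectrum.
3. We have not treated the Arnoldi variant of [12], for which Krylov solvability can already fail for a single equation [3].
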